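# Identifiability of Analytic Stochastic Delay Networks with Additive Nonlinear Links from One Noisy Recording

Claude

*Autonomous unpublished manuscript*

## Abstract

Recordings from brain circuits and other complex networks cover few nodes and are corrupted by noise. Interaction delays can be read off the maximum of a delayed transfer entropy, but the guarantee for this procedure excludes both observation noise and paths through unrecorded nodes. Here we ask how much of a network is determined by such incomplete recordings. We consider finite stationary networks of scalar nodes in continuous time, each driven by its own white noise, in which delayed inputs add. All drift, coupling and sensor functions are unknown. They are assumed to be real-analytic with bounded derivatives, no coupling may be affine, and the activity must have an exponential moment. We prove that the law of a single non-constant sensor signal determines the entire upstream network: the number of hidden nodes, the directed graph, the delays, and all drift and coupling functions. The only ambiguities are the unavoidable ones, namely relabeling, affine changes of units, and time shifts of hidden nodes. No stimulation and no genericity assumption are needed. The observation noise may be white with unknown distribution or, for non-affine sensors, independent Gaussian noise with an arbitrary unknown covariance. The result concerns exact distributions and gives no error bound for finite data.

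## Introduction

The function of a network depends on which of its parts influence each other and on how long these influences take to arrive. In an experiment neither is given. An electrode in the brain reports a distorted version of the activity at one place, and most of the circuit that shaped this activity remains unseen. A signal that returns after some tens of milliseconds may have crossed one slow connection or several fast ones. Before any estimator is designed, it is therefore important to know whether such alternatives can be distinguished at all.

### Transfer Entropy, Hidden Nodes, and the Identifiability of Delays

Building on Schreiber's transfer entropy [2], Wibral and colleagues [1] studied the functional

$$TE_{SPO}(X\to Y,u)=I(Y_t;\mathbf X_{t-u}\mid \mathbf Y_{t-1}),\tag{1}$$

where bold letters denote states. They showed that, for two processes coupled with a single delay, it is maximal when $u$ equals that delay. Their proof requires noise-free observations and the absence of indirect paths through further processes. Multiple delays, feedback loops, rings and observation noise were examined by simulation. They also suggested that the pattern of delays in one recording may reveal feedback through an unobserved part of the network.

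Three other lines of work bear on this suggestion.

- First, dynamical noise leaves traces in derivatives of correlation functions. Zhang and colleagues [3] used them to infer the strength and delay of a link from its two endpoints, with all other nodes hidden. Tyloo and colleagues [4] obtained graph distances between measured nodes. These methods describe relations between recorded nodes.
- Second, stochastic dynamics can be identified when the whole state is accessible. Boussard and colleagues [5] treat fully observed delay equations with known candidate lags. Wang and colleagues [6] treat diffusions observed through an unknown invertible map under two noise regimes.
- Third, hidden structure can be identified when inputs are available. The input-output map of a generic neural network with a known activation function determines its weights [7,8]. Vizuete, Hendrickx and colleagues [9,10] showed that nonlinear links reduce the number of nodes that must be measured, when the graph is known and every node is excited.

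To our knowledge, no earlier result recovers an unknown nonlinear network, with its hidden nodes, delays and coupling functions, from the spontaneous activity of one node. We prove such a result for analytic networks with additive, non-affine links. The Results section defines this class, states the theorem and proves it. Two technical steps are deferred to the Methods section.

## Results

### Networks, Recordings, and Equivalent Descriptions

A network consists of a finite set $V$ of nodes and a finite set of directed links $e:w\to v$ with delays $\delta_e>0$. Cycles and self-links are allowed, as are parallel links with different delays. The activity obeys

$$dX^v_t=\Big[f_v(X^v_t)+\sum_{e:\,w\to v}g_e\big(X^w_{t-\delta_e}\big)\Big]dt+\sigma_v\,dW^v_t,\qquad t\in\mathbb R.\tag{2}$$

Here $\sigma_v>0$, and the $W^v$ are independent Brownian motions whose future increments are independent of the past. One or more sensors $i$, finitely many and attached to nodes $o_i$, deliver

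$$Y^i_t=h_i\big(X^{o_i}_t\big)+N^i_t.\tag{3}$$

We make three assumptions.

**(A1)** All $f_v,g_e,h_i$ are real-analytic on $\mathbb R$, and each of their derivatives of order at least one is bounded. No $g_e$ is affine and no $h_i$ is constant.

**(A2)** $X$ is stationary, and $E\,e^{\beta|X_0|}<\infty$ for some $\beta>0$.

**(A3)** Every node is recorded or has a directed path to a recorded node.

Assumption (A3) only discards nodes that have no influence on the recorded nodes. A standard example is a stationary rate network with linear leaks and sigmoidal couplings of arbitrary strengths. There each node is an Ornstein–Uhlenbeck process plus a bounded term, so the moment condition holds.

We allow either of two kinds of observation noise.

**(N1)** Each $N^i$ is centered, has bounded variance, and is uncorrelated at distinct times.

**(N2)** $N$ is a Gaussian process independent of $X$, with arbitrary mean and arbitrary covariance across times and sensors. In this case no $h_i$ may be affine.

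Some changes of description cannot be detected. We mark a second network by tildes. The two networks are called *equivalent* if a substitution

$$X^v_t=\lambda_v\,\tilde X^{\pi(v)}_{t+r_v}+\mu_v\tag{4}$$

turns the equations of the second into those of the first. Here $\pi:V\to\tilde V$ is a bijection, $\lambda_v\ne0$, and the recorded nodes satisfy $\pi(o_i)=\tilde o_i$ and $r_{o_i}=0$. The links of equivalent networks correspond one to one, and

$$\tilde\delta_{\tilde e}=\delta_e+r_v-r_w\qquad\text{for }e:w\to v.\tag{5}$$

Their functions agree after the change of units, apart from constants moved between $f_v$ and the incoming $g_e$. The shifts $r_v$ are the componentwise time shifts of Lücken and colleagues [11]. They express that nothing fixes the clock of an unrecorded node.

### A Theorem on the Identifiability of the Whole Network

**Theorem 1.** *Let two networks with sensors satisfy (A1)–(A3), and let both satisfy (N1) or both satisfy (N2). If the recordings $(Y^i_t)_{i,\,t\in\mathbb R}$ and $(\tilde Y^i_t)_{i,\,t\in\mathbb R}$ have the same finite-dimensional distributions, then the networks are equivalent.*

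A single sensor is enough. The networks are not assumed to have the same size, sensor functions or noise distribution. Delays may coincide, and nodes may be exact copies of each other.

### Proof of Theorem 1

**Outline.** Time derivatives of correlations are described by an algebra of differential operators. Most of these operators involve responses to perturbations. One double commutator, however, is an ordinary function of a node and its parents, so its distribution is fixed by the recording. Nonlinearity lets us separate this function into the individual parents, and we repeat the step upstream. This matches the two networks locally. Continuity in time then yields a single substitution (4), and stationarity identifies the functions $f_v$.

The operator description of responses goes back to Martin, Siggia and Rose [12]. Commutators of a generator with an observation function are familiar from the estimation algebra of nonlinear filtering [13].

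**Two reductions.** We rescale all nodes so that $\sigma_v=1$. By the Methods section on observation noise, we may assume $N=\tilde N=0$.

We also use a standard consequence of Girsanov's theorem for drifts of linear growth [14, Section 3.5]. Given the past up to any time, the law of the subsequent increments of $X$ on a bounded interval is equivalent to Wiener measure. Hence the finite-dimensional distributions of $X$ have densities, and every nonempty open set of continuous paths has positive probability.

**Sites and operators.** A *site* is a pair $p=(v,t)$, and we write $p+u=(v,t+u)$. For each link $e:w\to v$, the site $q=(w,t-\delta_e)$ is a *parent* of $p$, and $p$ is a *child* of $q$. We write $g_{qp}=g_e$ and $f_p=f_v$. A *configuration* $x$ assigns a real number $x_p$ to each site. The drift at $p$ is

$$b_p(x)=f_p(x_p)+\sum_q g_{qp}(x_q).$$

Let $\mathcal C$ be the class of smooth functions of finitely many $x_p$ that grow at most polynomially, together with all their derivatives. Let $\mathcal D$ be the algebra of finite sums of operators $a\,\partial^\alpha$ with $a\in\mathcal C$, where $\partial_p=\partial/\partial x_p$. A *function* is an operator of order zero. The shift $\tau_u$ replaces every site $p$ by $p+u$. Define

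$$\mathcal LA=[H,A],\qquad H=\sum_p\big(\tfrac12\partial_p^2+b_p\partial_p\big).\tag{6}$$

Only finitely many terms of $H$ fail to commute with a given $A$. Thus $\mathcal L$ is a derivation of $\mathcal D$, and it commutes with shifts.

For a finitely supported vector $\xi=(\xi_p)$, let $X^\xi$ be the process in which node $v$ receives an additional jump, or *kick*, of size $\xi_{(v,t)}$ immediately after time $t$. It is driven by the same $W$ and equals $X$ up to the first kick. In particular, $X^\xi_p$ is the value just before the kick at $p$. Define a linear functional on $\mathcal D$ by

$$\omega(a\,\partial^\alpha)=\partial_\xi^\alpha\,E\,a(X^\xi)\big|_{\xi=0}.\tag{7}$$

On functions, $\omega$ is the expectation. The kicks serve only in the proof and are never applied to the recorded system.

**Lemma 1.** *For $A,B\in\mathcal D$ and $u\downarrow0$,*

$$\omega(A\,\tau_uB)=\omega(AB)+u\,\omega(A\,\mathcal LB)+o(u).$$

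The proof is given in the Methods section.

**Matched functions.** From now on we work on the disjoint union of the configuration spaces of the two networks. A function or operator on this union has one part for each network, and all operations act on the two parts separately.

A set $\mathcal P$ of functions of class $\mathcal C$ is *matched* if the families $(\tau_ta(X))$ and $(\tau_ta(\tilde X))$, indexed by $a\in\mathcal P$ and $t\in\mathbb R$, have the same finite-dimensional distributions. By hypothesis, the functions with parts $\arctan h_i(x_{(o_i,0)})$ and $\arctan\tilde h_i(x_{(\tilde o_i,0)})$ form a matched set. Using Zorn's lemma, fix a maximal matched set $\mathcal P$ containing them. Let $\mathcal A$ be the algebra generated by all $\mathcal L^ka$ with $a\in\mathcal P$ and $k\ge0$.

**Lemma 2.** *(i) $\mathcal P$ is shift invariant. It contains every function of class $\mathcal C$ that equals, Lebesgue almost everywhere, a Borel function of finitely many members of $\mathcal P$.*

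*(ii) Every element of $\mathcal A$ that is a function of at most linear growth belongs to $\mathcal P$.*

*Proof.* Part (i) follows from maximality and the existence of densities.

For (ii), let $\mathcal A_n$ be the span of the products $\mathcal L^{k_1}a_1\cdots\mathcal L^{k_l}a_l$ with $\sum k_j\le n$. It is shift invariant, and $\omega=\tilde\omega$ on $\mathcal A_0$. A product of degree $n+1$ can be written as

$$A(\mathcal LB)C=A\,\mathcal L(BC)-AB\,\mathcal LC,$$

where the degrees of $A,B,C$ sum to $n$. By Lemma 1, its value under $\omega$ is the right derivative at zero of $\omega(A\,\tau_u(BC))-\omega(AB\,\tau_uC)$. Both arguments lie in $\mathcal A_n$. By induction, $\omega=\tilde\omega$ on $\mathcal A$.

If $c\in\mathcal A$ is a function, it follows that the variables $\tau_tc$ and $\arctan a$, $a\in\mathcal P$, have the same joint moments in both networks. Linear growth and (A2) give exponential moments, so the joint laws agree. Maximality gives $c\in\mathcal P$. ∎

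Let $\mathcal P_b$ consist of the members of $\mathcal P$ that are bounded together with each derivative. By Lemma 2, it is closed under smooth composition and under

$$\Gamma(a,c)=[\mathcal La,c]=\sum_p\partial_pa\,\partial_pc.$$

A *window* is a set $U=\{\kappa\ne0\}$ with $\kappa\in\mathcal P_b$. Finite intersections of windows are windows. So are preimages of open balls under finitely many members of $\mathcal P_b$. A window involves finitely many sites, and its topology is understood accordingly. It may have many connected components, belonging to either network. The next lemma carries identities from one component to the others.

**Lemma 3.** *Let $U$ be a window and $x^0\in U$.*

*(i) Suppose $A\in\mathcal A$ acts on $U$ as a function of at most linear growth. Then on a smaller window containing $x^0$ it agrees with a member of $\mathcal P$. This member lies in $\mathcal P_b$ if the function and each of its derivatives are bounded on $U$.*

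*(ii) If $a\in\mathcal P$ is analytic on $U$ and vanishes near $x^0$, then it vanishes on the whole of a smaller window containing $x^0$.*

*Proof.* Choose a smooth function $\theta$ that is zero near $0$ and one near $\kappa(x^0)$. For (i), apply Lemma 2(ii) to $\theta(\kappa)A$.

For (ii), let $U_0$ be the union of the components of $U$ on which $a\equiv0$. The function $\theta(\kappa)\mathbf 1_{U_0}$ is smooth with bounded derivatives, since $\theta(\kappa)$ vanishes near the complement of $U$. On the other components, the zeros of $a$ form a null set. Hence this function equals $\theta(\kappa)\mathbf 1_{\{a=0\}}$ almost everywhere. By Lemma 2(i) it lies in $\mathcal P_b$, and it defines the required window. ∎

**A commutator that sees only the parents.** Fix a site $p$. Let $q$ run over its parents and $m$ over its children. Below, $f_p$ and $g_{pm}$ are evaluated at $x_p$, and $g_{qp}$ at $x_q$. Equation 6 gives

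$$\mathcal Lx_p=\partial_p+b_p,\qquad \mathcal L\partial_p=-f_p'\partial_p-\sum_m g_{pm}'\partial_m.$$

In $\mathcal L^2x_p$ the terms containing $\partial_p$ cancel, leaving

$$\mathcal L^2x_p=\sum_q g_{qp}'\partial_q-\sum_m g_{pm}'\partial_m+\rho,\tag{8}$$

$$\rho=f_p'b_p+\tfrac12f_p''+\sum_q\big(g_{qp}'b_q+\tfrac12g_{qp}''\big).$$

Because delays are positive, parents are strictly earlier than $p$ and children strictly later. So $b_q$ does not involve $x_p$, and neither $b_p$ nor $\rho$ involves any $x_m$. Therefore

$$[\mathcal Lx_p,\mathcal L^2x_p]=-\sum_m g_{pm}''\partial_m+f_p''b_p+(f_p')^2+\tfrac12f_p'''-\sum_q(g_{qp}')^2.\tag{9}$$

The vector fields in equations 8 and 9 commute. The next commutator is thus a function:

$$C_p:=\big[\mathcal L^2x_p,[\mathcal Lx_p,\mathcal L^2x_p]\big]=\sum_q\psi_q(x_p,x_q),\tag{10}$$

$$\psi_q(y,z)=g_{qp}'(z)^2\big(f_p''(y)-2g_{qp}''(z)\big).$$

All terms involving the children have disappeared. We need two further identities. For a parent $q$,

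$$[\mathcal Lx_q,\mathcal Lx_p]=g_{qp}'(x_q).\tag{11}$$

For any finite set $S$ of sites containing the parents and children of $p$, equation 8 gives

$$P_p:=\mathcal L^2x_p-\sum_{s\in S}[\mathcal L^2x_p,x_s]\,\mathcal Lx_s=f_p'b_p+\sum_m g_{pm}'b_m+\tfrac12f_p''+\tfrac12\sum_q g_{qp}''.\tag{12}$$

This is a function of at most linear growth.

Let $q_1,\dots,q_d$ be the parents of $p$, and put

$$C_{p,n}=\Big(\sum_k(\partial_{q_k}C_p)\,\partial_{q_k}\Big)^nC_p,\qquad \Delta_p=\det\big(\partial_{q_k}C_{p,n}\big)_{0\le n<d,\ 1\le k\le d}.$$

For $d=0$ set $\Delta_p=1$.

**Lemma 4.** *For every $y$, each $\psi_q(y,\cdot)$ is bounded and non-constant. The analytic function $\Delta_p$ is not identically zero.*

*Proof.* Boundedness follows from (A1). Write $G=g_{qp}'$ and $\alpha=f_p''(y)$, so that $G$ is bounded and non-constant. Suppose $G^2(\alpha-2G')$ equals a constant $K$.

If $K=0$, analyticity gives $G'=\alpha/2$, which is impossible. If $K\ne0$, then $G$ stays away from zero and solves $G'=\alpha/2-K/(2G^2)$. A bounded non-constant solution of a scalar autonomous equation converges to two different equilibria at $\pm\infty$. This equation has at most one equilibrium on each side of zero, a contradiction.

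Now fix $x_p$ and abbreviate $\psi_k=\psi_{q_k}(x_p,\cdot)$. Let $z_k(s)$, $s\in\mathbb R$, be a non-constant solution of $\dot z=\psi_k'(z)$. Then

$$F_k(s)=\frac{d}{ds}\psi_k(z_k(s))=\psi_k'(z_k(s))^2$$

is positive and analytic. It is integrable because $\psi_k$ is bounded. At the point $x_{q_k}=z_k(s_k)$ we have $\partial C_{p,n}/\partial s_k=F_k^{(n)}(s_k)$, and so

$$\Delta_p\prod_k\psi_k'(z_k(s_k))=\det\big(F_k^{(n)}(s_k)\big).$$

Translate the $F_k$ so far apart that each has more than half of its integral in its own interval, these intervals being disjoint. The matrix of their integrals over the intervals is strictly diagonally dominant, so the translates are linearly independent. Linearly independent analytic functions have a Wronskian that is nonzero somewhere. This Wronskian is a value of the last determinant. ∎

**From a site to its parents.** Call $y\in\mathcal P_b$ a *coordinate* on a window if, on each component, $y=\varepsilon x_{p^*}+\mu$ for some site $p^*$, sign $\varepsilon$ and constant $\mu$. All three may depend on the component. We call $p^*$ the site of $y$ on that component.

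**Lemma 5.** *Let $x^0$ be a configuration of the first network with $\Delta_p(x^0)\ne0$. Let $y$ be a coordinate on a window containing $x^0$, with $y=x_p$ near $x^0$. Then on a smaller window containing $x^0$ there are coordinates $y_1,\dots,y_d$ with $y_k=x_{q_k}$ near $x^0$. On every component, their sites $q_k^*$ list the parents of $p^*$ exactly once, and their signs $\varepsilon_k$ satisfy*

$$g_{q_kp}'(y_k)=\varepsilon\varepsilon_k\,g_{q_k^*p^*}'(x_{q_k^*}).\tag{13}$$

*Proof.* Products and commutators of differential operators are local. By equation 10, the operator $[\mathcal L^2y,[\mathcal Ly,\mathcal L^2y]]$ therefore equals $\varepsilon C_{p^*}$ on each component. Only finitely many sites $p^*$ occur. By Lemma 3(i), after shrinking the window, this operator agrees there with some $c_0\in\mathcal P_b$. Define members of $\mathcal P_b$ by

$$c_{n+1}=\Gamma(c_0,c_n)-\Gamma(c_0,y)\,\Gamma(y,c_n).$$

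On each component, $c_n=\varepsilon^{n+1}C_{p^*,n}$.

Since $\Delta_p(x^0)\ne0$, the inverse function theorem gives $x_{q_k}=\chi_k(y,c_0,\dots,c_{d-1})$ near $x^0$. We take $\chi_k$ smooth everywhere and analytic on a small ball, and restrict the window to the preimage of that ball. Put $y_k=\chi_k(y,c_0,\dots,c_{d-1})\in\mathcal P_b$. Near $x^0$,

$$\Gamma(y,y_k)=0,\qquad\Gamma(y_k,y_l)=\mathbf 1_{k=l},\qquad c_0=\sum_k\psi_{q_k}(y,y_k).\tag{14}$$

By Lemma 3(ii) we may assume that equation 14 holds on the whole window.

Consider any component, and let $p^*$ have $d^*$ parents. By construction, the $y_k$ depend only on $x_{p^*}$ and the parent variables. By equation 14, their derivatives in $x_{p^*}$ vanish and their gradients are orthonormal. Hence $d^*\ge d$.

Equation 14 and the chain rule also show that every $c_n$ is a smooth function of $y,y_1,\dots,y_d$. The Jacobian of the $c_n$ in the parent variables thus has rank at most $d$. Lemma 4, applied at $p^*$, gives $d^*\le d$.

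So $(y_1,\dots,y_d)$ is a local isometry of $d$-dimensional Euclidean space. It is therefore affine, with an orthogonal matrix $O$. Since $C_{p^*}$ has no mixed derivatives in two different parents,

$$\sum_kO_{kl}O_{kl'}\,\partial_z^2\psi_{q_k}(y,y_k)=0\qquad(l\ne l').$$

For fixed $y$, the $y_k$ vary independently. Each $\partial_z^2\psi_{q_k}(y,\cdot)$ is analytic and non-constant, because a bounded non-constant function is not a polynomial. Hence every product $O_{kl}O_{kl'}$ vanishes, and $O$ is a signed permutation matrix. The $y_k$ are thus coordinates with the stated sites.

Finally, by equation 11, $[\mathcal Ly_k,\mathcal Ly]$ equals the right side of equation 13 on each component. Near $x^0$ it equals the left side. Lemma 3 gives equality on a smaller window. ∎

**Matching a finite piece of the networks.** Let $n=\max(|V|,|\tilde V|)$. In either network define two finite sets of sites:

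- $\Sigma_0$ contains the sites with a path of fewer than $n$ links to a recorded site at time $0$.
- $\Sigma$ contains the sites with a path of at most $n$ links to a recorded site at a time in a finite set $T\ni0$.

By (A3), every node has a site in $\Sigma_0$. Also by (A3), we can choose one $T$ such that, in both networks, $\Sigma$ contains all sites within two links of $\Sigma_0$, regardless of direction. Call a configuration of the first network *regular* if

$$\Delta:=\prod_{i,\ t\in T}h_i'(x_{(o_i,t)})\prod_{p\in\Sigma}\Delta_p\ne0.$$

The function $\Delta$ is analytic and not identically zero.

**Lemma 6.** *Every regular $x^0$ lies in a window with coordinates $y_p$, $p\in\Sigma$, such that $y_p=x_p$ on the component of $x^0$. On each component, writing $y_p=\varepsilon_px_{p^*}+\mu_p$, the following hold.*

*(a) The map $p\mapsto p^*$ is a bijection onto the set $\Sigma$ of that component's network. It preserves $\Sigma_0$, and it preserves the site recorded by each sensor at each time in $T$.*

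*(b) For $p\in\Sigma_0$, it maps the parents of $p$ onto those of $p^*$, and equation 13 holds.*

*(c) For $p\in\Sigma_0$, $P_p\big((y_s)_{s\in\Sigma}\big)=\varepsilon_pP_{p^*}(x)$.*

*Proof.* At a recorded site, apply a local analytic inverse of $\arctan h_i$ to the shifted sensor function. As in Lemma 5, this gives $y\in\mathcal P_b$ that is analytic on a window and equals $x_{(o_i,t)}$ near $x^0$. In each network $y$ depends only on the recorded variable. By Lemma 3(ii), $\Gamma(y,y)=1$ on a smaller window, so $y$ is a coordinate there.

Now apply Lemma 5 repeatedly and intersect the windows. This gives a coordinate $y_\gamma$ for every path $\gamma$ in the definition of $\Sigma$. On each component, these paths correspond bijectively to the paths $\gamma^*$ of that component's network, with length, sensor and end time preserved. The site of $y_\gamma$ is the starting site of $\gamma^*$.

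Near $x^0$ we have $y_\gamma=y_{\gamma'}$ if the two paths start at the same site, and $\Gamma(y_\gamma,y_{\gamma'})=0$ otherwise. Extend these identities by Lemma 3(ii). Two paths then start at the same site exactly when their images do. This proves (a) and (b).

By (a) and the choice of $T$, the sites $s^*$ include all parents and children of $p^*$ whenever $p\in\Sigma_0$. Equation 12 therefore gives

$$\mathcal L^2y_p-\sum_{s\in\Sigma}[\mathcal L^2y_p,y_s]\,\mathcal Ly_s=\varepsilon_pP_{p^*}$$

on every component. Near $x^0$ this equals $P_p((y_s))$, and Lemma 3 yields (c). ∎

We call such a window with its coordinates an *atlas*, and the component of $x^0$ its *home component*.

**From sites to nodes.** An atlas could still assign two sites of one node to different nodes of the second network. We exclude this by following a continuous path. Let $L$ exceed $n$ times the largest delay in either network, and put $I=[-3L,3L]$. Write $x[t]$ for the shifted configuration with $x[t]_p=x_{p+t}$.

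There is a continuous path $x$ such that $x[t]$ is regular for all $t\in I$. To see this, let $(v_j,t_j)$ be the sites on which $\Delta$ depends. By interpolation, choose polynomials $Q_v$ such that

$$F(s,\lambda)=\Delta\big((Q_{v_j}(s+\lambda t_j))_j\big)$$

satisfies $F(0,1)\ne0$. Since $F$ is analytic on $\mathbb R^2$, we have $F(s,\lambda)=\lambda^k\big(F_k(s)+O(\lambda)\big)$, locally uniformly in $s$, for some $k$ with $F_k\not\equiv0$. Choose $s_0$ with $F_k(s_0)\ne0$. For small $\lambda>0$, the path $x_{(v,t)}=Q_v(s_0+\lambda t)$ has the required property. The property is open, so $X$ has it with positive probability.

The space of continuous paths is separable and metrizable. Hence the home components of countably many atlases cover all regular continuous paths. Collect the window functions $\kappa$ and the coordinates of these atlases. Add the nonzero functions $\Gamma(y,\tau_u\bar y)$ formed from pairs of coordinates; there are finitely many for each pair.

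This is a countable subset of $\mathcal P$. We can therefore couple $X$ and $\tilde X$ so that, almost surely, $\tau_ta(X)=\tau_ta(\tilde X)$ for all its members $a$ and all rational $t$. By continuity the equality holds for all real $t$. Fix such an outcome $(x,\tilde x)$ with $x[t]$ regular throughout $I$.

For $t\in I$, take an atlas whose home component contains $x[t]$. Its function $\kappa$ has the same value at $\tilde x[t]$, so $\tilde x[t]$ also lies in its window. The component containing $\tilde x[t]$ assigns to each site $p+t$, $p\in\Sigma$, an image $p^*+t$, a sign and a constant.

These assignments do not depend on the atlas or on $t$. If two shifted coordinates $y,\bar y$ represent the same site at $x$, then $\Gamma(y,\bar y)=1$ and $y=\bar y$ at $x$. The same then holds at $\tilde x$, which forces equal images, signs and constants. If they represent different sites, then $\Gamma(y,\bar y)=0$ at both paths, so their images differ.

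Both paths are continuous, so the same atlas and the same components serve for all nearby $t$. Every site $(v,t)$ with $|t|\le2L$ is a shift of a site of $\Sigma_0$ by a time in $I$. By connectedness, its image is therefore

$$(v,t)\mapsto(\pi(v),\,t+r_v),\qquad|t|\le2L,$$

where $\pi(v)$, $r_v$, the sign $\varepsilon_v$ and the constant $\mu_v$ do not depend on $t$. Lemma 6(a) gives $|r_v|\le L$, $\pi(o_i)=\tilde o_i$ and $r_{o_i}=0$.

If $\pi(v)=\pi(w)$, then $(v,0)$ and $(w,r_v-r_w)$ have the same image, so $v=w$. By Lemma 6(b), the links into $v$ correspond bijectively to the links into $\pi(v)$, with delays related by equation 5. The range of $\pi$ thus contains the recorded nodes and is closed under taking parents. By (A3), $\pi$ is a bijection.

Now set $\hat X^v_t=\varepsilon_v\tilde X^{\pi(v)}_{t+r_v}+\mu_v$. Its equations have the same graph and delays as those of $X$. Equation 13 holds on an open set, and so everywhere by analyticity. The coupling functions therefore agree up to constants, which we move into $\hat f_v$. Likewise, Lemma 6(c) gives $\hat P_p=P_p$ identically.

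**Intrinsic dynamics.** It remains to show that $\varphi_v=\hat f_v-f_v$ vanishes. For $p=(v,t)$ put

$$\Theta_p=b_p\,\varphi_v(x_p)+\tfrac12\varphi_v(x_p)^2+\tfrac12\varphi_v'(x_p),\qquad\Theta=\sum_v\Theta_{(v,0)}.$$

Subtracting the two versions of equation 12 gives

$$\sum_s\partial_p\Theta_s=\hat P_p-P_p=0,$$

where the sum runs over all sites and has finitely many nonzero terms. For any stationary process $Z$ with finite moments, shifting each term in time now yields

$$\frac{d}{d\lambda}E\,\Theta(\lambda Z)=\sum_wE\Big[Z^w_0\sum_s(\partial_{(w,0)}\Theta_s)(\lambda Z)\Big]=0.$$

Hence $E\,\Theta(X)=\Theta(0)=E\,\Theta(\hat X)$.

Apply Itô's formula to an antiderivative of $\varphi_v$, one node at a time. By stationarity, $b_p\varphi_v+\frac12\varphi_v'$ has mean zero under $X$, and $(b_p+\varphi_v)\varphi_v+\frac12\varphi_v'$ has mean zero under $\hat X$. Consequently

$$\tfrac12\sum_vE\,\varphi_v(X^v_0)^2=E\,\Theta(X)=E\,\Theta(\hat X)=-\tfrac12\sum_vE\,\varphi_v(\hat X^v_0)^2.$$

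Both sides must vanish. Since $X^v_0$ has full support, $\varphi_v\equiv0$, and the networks are equivalent – q.e.d.

**Remarks.** (a) Nonlinearity of the links cannot be dropped. Take two independent Ornstein–Uhlenbeck nodes with the same leak rate, each with one linear link to the recorded node. Their summed input is again an Ornstein–Uhlenbeck process, so one hidden node produces the same recording. (b) The time shifts cannot be dropped. For a hidden relay, lengthening the incoming delay and shortening the outgoing delay by the same amount changes nothing at the other nodes.

### Recovery of Delays and of Noise-free Transfer Entropy

**Corollary 1.** *Under the assumptions of Theorem 1, the law of the recordings determines:*

*(a) the graph, the total delay of every directed path between recorded nodes, and the total delay of every directed loop, including loops of hidden nodes only;*

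*(b) the joint law of all nodes, up to the substitution (4).*

*In particular, for any fixed sampling step and embedding, it determines the noise-free curve $u\mapsto TE_{SPO}(X^w\to X^v,u)$ for every pair of nodes. The curve is determined exactly if both nodes are recorded, and up to a translation in $u$ otherwise.*

*Proof.* For (a), sum equation 5 along the path or loop.

For (b), note that the sites of $\hat X$ up to any time $t$ form a set that is closed under taking parents. Their values are therefore independent of the later increments of the shifted Brownian motions. So $\hat X$ and $X$ are stationary solutions of the same equation 2.

By Girsanov's theorem, the transition probabilities of the process of history segments, over a time longer than all delays, are mutually equivalent. All invariant laws are then equivalent. Since distinct ergodic laws are mutually singular, there is only one invariant law. Finally, conditional mutual information is unchanged by invertible affine maps of its arguments. ∎

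## Discussion

### Comparison to Delay Scanning

The theorem of [1] identifies one delay between two noise-free processes without indirect paths. For the class considered here, Theorem 1 removes these restrictions together. It distinguishes direct links from relayed ones, a cascade from a common drive, and a self-link from feedback through unrecorded nodes. It also recovers those unrecorded nodes and their equations.

The theorem does not say that the maximum of equation 1 remains at the true delay under these conditions. It uses joint statistics at many times, whose order grows with the distance from the sensor.

### Relation to State Space Reconstruction

Takens' theorem [15] reconstructs the state of a generic deterministic system from one observable, up to a smooth change of coordinates. Such a change mixes the nodes and does not preserve the graph. In the present setting each node has its own noise, and the hidden trajectories are not reconstructed. The independent noises instead fix a Euclidean geometry through $\Gamma$, and the additive nonlinear links single out the axes of that geometry. For this reason individual nodes can be identified.

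### Limitations

The result concerns exact distributions in continuous time. It provides no practical estimator and no bound on the required recording length or sampling rate. The high derivatives in the proof suggest that distant nodes will be hard to recover in practice.

The result is also not model-free in the sense of transfer entropy. It requires scalar nodes, additive inputs, positive delays, and sensors that each see one node. The deterministic, quadratically coupled Lorenz systems simulated in [1] lie outside this class, as do sensors with cross-talk between nodes.

### Conclusion

For stationary noise-driven networks satisfying (A1)–(A3), observed under noise of type (N1) or (N2), the law of one recording determines the whole upstream network. Only the names and units of the nodes and the clocks of the hidden nodes remain free.

## Methods

### Time Derivatives of Correlations and Responses

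Here we prove Lemma 1.

**Regularity.** The difference $X^\xi-X$ solves an integral equation path by path. By (A1) and Gronwall's inequality, $X^\xi_p$ is smooth in $\xi$. Its derivatives of positive order are bounded by deterministic constants, uniformly for sites and kicks in a bounded time interval. Thus equation 7 is well defined.

Write $\nabla_q$ for the derivative with respect to an additional kick at $q$. Let $T_\xi$ be the translation $T_\xi a(x)=a(x+\xi)$, and extend $\omega$ by $\omega(a\,\partial^\alpha T_\xi)=\partial_\xi^\alpha E\,a(X^\xi)$.

By linearity we may take $A=a\,\partial^\alpha$ and $B=c\,\partial^\beta$. Let $S$ be a finite set containing all sites involved, and choose $u_0>0$ such that $S\cap(S+u)=\emptyset$ for $0<u<u_0$. For $\xi,\eta\in\mathbb R^S$ put

$$M(u)=\omega\big(aT_\xi\,\tau_u(cT_\eta)\big),$$

so that $\omega(A\tau_uB)=\partial_\xi^\alpha\partial_\eta^\beta M(u)$ at $\xi=\eta=0$. Let $Z=X^{\xi+\eta}$, and let $Z^u$ be the process with kicks $\xi$ on $S$ and $\eta$ on $S+u$. Then

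$$M(0)=E[a(Z)\,c(Z+\xi)],\qquad M(u)=E[a(Z^u)\,(\tau_uc)(Z^u)]\quad(0<u<u_0).$$

By dominated convergence, $M$ is continuous on $[0,u_0)$. Its derivatives in $(\xi,\eta)$ are locally bounded, uniformly in $u$. By the Arzelà–Ascoli theorem they are continuous in $u$ as well. In particular, $\omega(A\tau_uB)$ is continuous for small $u\ge0$, for all $A,B\in\mathcal D$.

**The right derivative at zero.** On the time interval from $p$ to $p+u$, with $p\in S$, the process $Z^u$ still lacks the kick $\eta_p$. Thus $Z^u-Z$ consists of the terms $-\eta_p$ on these intervals and a continuous remainder $\zeta$. Gronwall's inequality gives the deterministic bound $\zeta=O(u)$.

The remainder solves the equation linearized along $Z$, with an error whose time integral is $O(u^2)$. The forcing is bounded and is supported on the intervals from $q$ to $q+u$, where $q$ lies in $S$ or is a child of a site in $S$. On such an interval it equals $D_q+o(1)$, where

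$$D_q=b_q(Z+\xi)-b_q(Z+\xi+\eta).$$

Hence, for $p\in S$, with errors in every $L^k$, $k<\infty$,

$$Z^u_p=Z_p+u\sum_qD_q\nabla_qZ_p+o(u),$$

$$Z^u_{p+u}=Z^u_p+\xi_p+u\,b_p(Z+\xi)+w_p+o(u),$$

where $w_p=W_{p+u}-W_p$.

Let $F$ be a function of class $\mathcal C$ evaluated at $Z$. A Cameron–Martin shift of $W$ acts as a superposition of kicks. Gaussian integration by parts [16, Section 1.2], conditionally on the earlier past, therefore gives

$$E[Fw_p]=\int_0^uE[\nabla_{p+s}F]\,ds=u\,E[\nabla_pF]+o(u),$$

$$E[Fw_pw_{p'}]=u\,\mathbf 1_{p=p'}E[F]+O(u^{3/2}).$$

Taylor expansion of $M(u)$ to second order in the $w_p$ now yields

$$M'(0+)=E\Big[a(Z)(Hc)(Z+\xi)+\sum_p\nabla_p\{a(Z)\,\partial_pc(Z+\xi)\}+\sum_qD_q\nabla_q\{a(Z)\,c(Z+\xi)\}\Big].$$

On the other hand, direct computation gives

$$[H,cT_\eta]=\Big((Hc)+\sum_p(\partial_pc)\,\partial_p+c\sum_q\big(b_q(x)-b_q(x+\eta)\big)\partial_q\Big)T_\eta.$$

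A kick at $q$ changes neither $Z_q$ nor earlier values, so $\nabla_qD_q=0$. Comparing the last two formulas shows that

$$M'(0+)=\omega\big(aT_\xi\,[H,cT_\eta]\big).$$

**Differentiation in the kicks.** Apply the same computation with $S\cup(S+u)$ in place of $S$. It gives the right derivative $\omega(aT_\xi\,\tau_u[H,cT_\eta])$ at every $u\in(0,u_0)$. This expression and its derivatives in $(\xi,\eta)$ are locally bounded, uniformly in $u$.

The continuous function $M$ is therefore the integral of its right derivative, and we may differentiate under the integral in $\xi$ and $\eta$. This gives

$$\omega(A\tau_uB)-\omega(AB)=\int_0^u\omega(A\,\tau_s\mathcal LB)\,ds.$$

The integrand is continuous at $s=0$, which proves Lemma 1. ∎

### Removal of Observation Noise

We show that equal laws of the noisy recordings imply equal laws for some noise-free sensors at the same nodes, again satisfying (A1).

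**White noise.** Under (N1), the average of $Y^i_{t+j/k^2}$ over $j=1,\dots,k$ converges in $L^2$ to $h_i(X^{o_i}_t)$ as $k\to\infty$. The noise-free signals thus have the same finite-dimensional distributions in both networks.

**Gaussian noise with unknown covariance.** Write $R^i_t=h_i(X^{o_i}_t)$ and $K^i_t=h_i'(X^{o_i}_t)^2$. Under (N2), all joint cumulants of $R$ of order at least three equal those of $Y$. They therefore agree in the two networks.

Let $J=R^i_{t+u}-R^i_t$, and let $F$ be any function of class $\mathcal C$ evaluated at $X$. Lemma 1 and the identity $\mathcal L(a^2)-2a\,\mathcal La=\Gamma(a,a)$ give

$$E[FJ]=O(u),\qquad E[FJ^2]=u\,E[FK^i_t]+o(u).$$

For a list $\mathbf F$ of such variables, the product formula for cumulants [17] reads

$$\operatorname{cum}(\mathbf F,J^2)=\operatorname{cum}(\mathbf F,J,J)+\sum\operatorname{cum}(\mathbf F_1,J)\operatorname{cum}(\mathbf F_2,J).$$

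The sum runs over ordered splittings of the list into two parts, and each of its terms is $O(u^2)$. Thus

$$\operatorname{cum}(\mathbf F,K^i_t)=\lim_{u\downarrow0}u^{-1}\operatorname{cum}(\mathbf F,J,J).$$

By induction on $l$, the cumulants with $k$ entries from $R$ and $l$ entries from $K$ agree in the two networks whenever $k+2l\ge3$. In particular, all cumulants of $K$ of order at least two agree. Since $K$ is bounded, the centered processes $K^i-EK^i_0$ have the same joint law.

These are noise-free recordings through the sensor functions $(h_i')^2-EK^i_0$. They satisfy (A1) because no $h_i$ is affine. This completes the reduction used in the proof of Theorem 1.
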